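# Sharp Wishart Approximation for Periodograms of High-Dimensional Locally Dependent Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods for spike trains treat the multi-taper periodogram as a complex Wishart matrix, on the strength of a limit theorem in which the number of neurons is fixed. We determine how many neurons this approximation can bear. Consider $m$ independent trials of length $L$ from a stationary $p$-dimensional process, with $m$ at most polynomial in $L$, and fix a non-zero Fourier frequency. For every uniformly stable linear Hawkes network with baseline rates bounded above and below, the Hellinger distance between the periodogram and the Wishart law with the same mean has exact order $\min(1,\sqrt p/L)$. The approximation therefore holds if and only if $p=o(L^2)$, although the Fourier coefficients themselves are jointly Gaussian in the limit only if $mp=o(L^2)$. The upper bound holds under general local dependence and smoothing conditions, which also cover subcritical nonlinear networks with inhibition, bounded degree and finite memory. It holds jointly over a fixed finite set of Fourier frequencies if no member is a sum of two members. Otherwise $p=o(L)$ is sufficient, and for a bounded number of trials it is necessary even for Poisson neurons. Below these thresholds, every probability guarantee for a Wishart matrix transfers to spike trains.

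**Keywords** Partial coherence; Multivariate point process; Complex Wishart distribution; Total variation; Hawkes process.

## 1 Introduction

Let $\mathbf N=(N_1,\dots,N_p)$ be a stationary point process recording the spikes of $p$ neurons, with rate vector $\boldsymbol\Lambda$ and covariance density $\boldsymbol\mu$. Its spectral density matrix is
$$\mathbf S(\omega)=\frac1{2\pi}\Big\{\operatorname{diag}(\boldsymbol\Lambda)+\int e^{-i\omega u}\boldsymbol\mu(u)\,du\Big\}.$$
The non-zero off-diagonal entries of $\boldsymbol\Theta^*(\omega)=\mathbf S(\omega)^{-1}$ form the partial coherence graph, a standard summary of neuronal connectivity.

Inference for this graph rests on a theorem of Brillinger (1972). For fixed $p$, the Fourier coefficients of a long trial are asymptotically complex Gaussian, so the periodogram averaged over $m$ trials is asymptotically Wishart. Pinkney et al. (2024) use this limit to construct and analyse Ridge and Lasso estimators of $\boldsymbol\Theta^*(\omega)$ for large $p$. Their bounds are obtained after sending the trial length to infinity, and they assess the limit by simulation. They leave open the quantification of uncertainty for the estimated graph. Both matters lead to the same question: for trials of length $L$, how large can $p$ be before the periodogram ceases to be Wishart?

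Limit theory for point process spectra has been developed further by Cohen and Gibberd (2022) and Tang et al. (2026), again for fixed $p$. For high-dimensional time series, Krampe and Paparoditis (2025) and Deb et al. (2026) obtain limit laws for particular debiased statistics. These results do not approximate the law of the whole matrix. Total variation results for whole matrices, such as that of Bubeck and Ganguly (2018), concern independent entries and a Gaussian limit requiring $m\gg p^3$. High-dimensional entropic central limit theorems, such as that of Deng et al. (2026), concern sums of independent vectors with densities. Spike trains are dependent across both neurons and time, and their Fourier coefficients have atoms.

Here, we answer the question for uniformly stable linear Hawkes networks with baselines bounded above and below. The networks may be dense and may contain unrecorded neurons. At a fixed non-zero Fourier frequency, with independent trials and $m$ at most polynomial in $L$, the Hellinger errors have the following exact orders.

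| Statistic | Approximating law | Error |
|---|---|---|
| All Fourier coefficients | complex Gaussian | $\min(1,\sqrt{mp}/L)$ |
| Periodogram | complex Wishart | $\min(1,\sqrt p/L)$ |

Since $L$ is proportional to the number of spikes per neuron per trial, the number of neurons can be almost the square of that number. The second error does not grow with $m$. Thus the Wishart law survives well past the point at which its usual justification, Gaussianity of the coefficients, fails.

The upper bounds need only local dependence and a supply of spikes that influence nothing else. They also apply to a class of subcritical nonlinear networks with inhibition, bounded degree and finite memory. We further show that pooling harmonically related frequencies can lower the threshold from $L^2$ to $L$. Finally, we derive a confidence statement for partial coherence graphs of bounded degree which allows $p>m$.

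## 2 Preliminaries

### 2.1 The Multi-Taper Periodogram

Fix a finite set of frequencies $F\subset\{2\pi,4\pi,\dots\}$. Any finite set of commensurate positive frequencies has this form in suitable time units. We call $F$ *sum-free* if $\omega_1+\omega_2=\omega_3$ has no solution in $F$, where $\omega_1=\omega_2$ is allowed. A single frequency is sum-free, as is any set with $\max F<2\min F$.

We observe $m$ independent copies $\mathbf N^{(1)},\dots,\mathbf N^{(m)}$ of $\mathbf N$ on $(0,L]$, with $L$ an integer.

**Assumption 2.1.** The taper $h$ is real, of bounded variation, supported on $[0,1]$, and equal to a constant $h_0\ne0$ on some interval. It satisfies $\int h^2=1/(2\pi)$ and $\int h(t/L)e^{-i\omega t}dt=0$ for $\omega\in F$.

The last condition says that no mean correction is needed. The rectangular taper of Pinkney et al. (2024) qualifies. So does the Lipschitz taper proportional to $1_{[0,3/4]}*1_{[0,1/4]}$ when $4$ divides $L$. We impose Assumption 2.1 throughout.

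**Definition 2.1.** The tapered Fourier coefficients and the multi-taper periodogram are
$$\mathbf d_k(\omega)=L^{-1/2}\int h(t/L)e^{-i\omega t}d\mathbf N^{(k)}(t),\qquad \hat{\mathbf S}(\omega)=\frac1m\sum_{k=1}^m\mathbf d_k(\omega)\mathbf d_k(\omega)^H .$$

Write $\bar{\mathbf S}(\omega)=\mathbb E\hat{\mathbf S}(\omega)$, and $d_q(\omega)$ for the $q$th coefficient of one trial. Let $\mathcal W(m,\boldsymbol\Sigma)$ be the law of the periodogram formed from $m$ independent $\mathcal N_C(0,\boldsymbol\Sigma)$ vectors. This is the scaled complex Wishart law, which is singular when $p>m$.

We use total variation distance and the Hellinger distance $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. They satisfy $d_{TV}\le d_H\le(2d_{TV})^{1/2}$.

### 2.2 Locally Dependent Point Processes

Let $\mathcal V\supseteq\{1,\dots,p\}$ be a finite set of neurons, of which the first $p$ are recorded. A *cell* $x=(q,t)\in\mathcal V\times\mathbb Z$ stands for neuron $q$ during $[t,t+1)$. We suppose that $\mathbf N$ is strictly stationary and is a function of independent random elements $\eta_x$, one for each cell. Each cell has a weight $w_x\ge1$ determined by $\eta_x$. For a set of cells $A$, put $w_A=\sum_{x\in A}w_x$.

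**A1.** We have $\mathbf N=\sum_A\mathbf N_A$, summed over finite non-empty sets of cells, where $\mathbf N_A$ is a finite set of spikes determined by $\eta_A$. For each $k\ge1$ there is a constant $C_k\ge1$ which bounds all the moments $\mathbb Ew_x^k$ and $\mathbb EN_q([0,1))^k$, and for which
$$\mathbb E\sum_A\mathbf N_A(\{q\}\times[t,t+1))\,w_A^k\le C_k\quad\text{for all }q\le p,\ t\in\mathbb Z,\tag{1}$$
$$\mathbb E\Big[\sum_{B:\,B\cap A\ne\emptyset}|\mathbf N_B|\,w_B^k\ \Big|\ \eta_A\Big]\le C_kw_A^{C_k}\quad\text{for all finite }A.\tag{2}$$

**A2.** For each cell $x=(q,t)$ with $q\le p$, we have $\eta_x=(\theta_x,\zeta_x)$, where $\theta_x$ is uniform on $[0,1)$ and independent of $\zeta_x$. For other cells put $\zeta_x=\eta_x$. There is an event "$x$ is free", of probability at least $c_0>0$, with the following properties.

- It is determined by $(\zeta_y)_{y\in D_x}$ for a deterministic set $D_x\ni x$. Each $D_x$ has at most $C_0$ cells, and each cell lies in at most $C_0$ of these sets.
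- When $x$ is free, neuron $q$ spikes at $t+\theta_x$, and varying $\theta_x$ moves this spike and no other.

The first assumption says that a spike typically depends on few cells and that a cell typically affects few spikes. The second supplies the smoothness needed for approximation in total variation. Section 4 verifies both for concrete networks.

Constants $c,C$ may depend on $h$, $F$ and the constants in the hypotheses. They never depend on $p$, $m$, $L$ or $|\mathcal V|$.

## 3 Wishart Approximation

### 3.1 Error Bounds for the Periodogram

**Proposition 3.1.** *Wishart Approximation in High Dimensions.* Assume A1–2. Let $\delta=\sqrt p/L$ if $F$ is sum-free, and $\delta=\sqrt{p/L}$ otherwise.

(a) The law of $\{\mathbf d_k(\omega):k\le m,\omega\in F\}$ is within Hellinger distance $C\sqrt m\,\delta$ of that of independent $\mathcal N_C(0,\bar{\mathbf S}(\omega))$ vectors.

(b) For each $b>0$ there is a constant $C_b$ such that, whenever $m\le L^b$,
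$$d_H\Big(\{\hat{\mathbf S}(\omega)\}_{\omega\in F},\ \bigotimes_{\omega\in F}\mathcal W(m,\bar{\mathbf S}(\omega))\Big)\le C_b\,\delta .$$

*Proof.* See Section S2.1 of the Supplementary Material. ∎

When $p\gg L$, a single unit of time already contributes a vector of large Euclidean norm, so replacing blocks of time by Gaussians is ineffective. We instead expand one spike at a time, in the manner of Barbour (1986) and Rinott and Rotar (2003). The free spikes turn this expansion into a formula for the score of a trial as a conditional expectation; for related score representations see Nourdin et al. (2013). This gives a $\chi^2$ bound for one trial, up to a remainder of any polynomial order. The periodogram is unchanged by unitary mixing of the trials, and averaging over such mixing prevents the error from accumulating with $m$.

### 3.2 Sharpness of the Thresholds

**Proposition 3.2.** *Lower Bound at One Frequency.* Assume A1–2, fix $\omega\in F$, and suppose that for some $c_*>0$,
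$$|\operatorname{cum}(d_q,\bar d_q,d_q,\bar d_q)|\ge c_*/L\quad\text{for all }q\le p,\tag{3}$$
where $d_q=d_q(\omega)$ and $\bar d_q$ is its conjugate. Then for $L\ge C$, all $m,p\ge1$ and every $\boldsymbol\Sigma\succeq0$,
$$d_H\big(\hat{\mathbf S}(\omega),\mathcal W(m,\boldsymbol\Sigma)\big)\ge c\min(1,\sqrt p/L),\qquad d_{TV}\big(\hat{\mathbf S}(\omega),\mathcal W(m,\boldsymbol\Sigma)\big)\ge1-C(L/\sqrt p)^{1/12}.$$
With $mp$ in place of $p$, the same bounds hold between $\{\mathbf d_k(\omega)\}_{k\le m}$ and every centred circular Gaussian law.

*Proof.* See Section S2.2. ∎

Condition (3) holds for all the Hawkes networks of Section 4. Above the threshold, no choice of centrality matrix rescues the approximation. The sum-free condition cannot be dropped either.

**Proposition 3.3.** *Lower Bound for Harmonically Related Frequencies.* Let $\mathbf N$ consist of $p\ge2$ independent unit-rate Poisson processes, let $h$ be rectangular, and suppose $F$ is not sum-free. Then the distance in Proposition 3.1(b) is at least $c\min\{1,p/(L\sqrt m)\}$. The corresponding total variation distance tends to one if $p/(L\sqrt m)\to\infty$.

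*Proof.* See Section S2.3. ∎

For bounded $m$, the threshold in this example is therefore exactly $p=o(L)$. The distinction arises in the bands analysed by Pinkney et al. (2024). Frequencies in the theta band $(4,8)$ Hz are sum-free, whereas the frequencies $1,2,3$ Hz of the delta band are not.

## 4 Models for Neuronal Networks

**Model (a): linear Hawkes networks.** The conditional intensities are
$$\lambda_q(t)=\nu_q+\sum_{r\in\mathcal V}\int_{(-\infty,t)}\gamma_{qr}(t-u)\,dN_r(u),\qquad\gamma_{qr}\ge0,$$
with $0<\underline\nu\le\nu_q\le\bar\nu$. Put $G_{qr}=\int\gamma_{qr}$. We assume *uniform stability*: for fixed $B$ and $\rho<1$, all row and column sums of $\mathbf G^n$ are at most $B\rho^n$. No sparsity or kernel regularity is required. The class contains the block-diagonal designs simulated by Pinkney et al. (2024).

**Model (b): nonlinear networks.** The conditional intensities are
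$$\lambda_q(t)=\nu_q+a\,\Phi_q\big(\text{spikes of the neurons in }I_q\text{ during }[t-\tau,t),\text{ timed relative to }t\big),$$
with $\nu_q$ as above and arbitrary measurable $\Phi_q$ taking values in $[0,1]$. Each $I_q$ has at most $d_0$ members, and each neuron belongs to at most $d_0$ of these sets. We assume the subcriticality condition $ad_0\tau<1$. This model allows inhibition, relative refractoriness, thresholds and non-additive interactions.

To pass from $\bar{\mathbf S}$ to $\mathbf S$ we will also use the following condition.

**A3.** $\max_q\sum_{r\le p}\int(1+u^2)|\mu_{qr}(u)|\,du\le C_0$.

**Proposition 4.1.** The stationary versions of Models (a) and (b) satisfy A1–2, with constants depending only on the bounds above. Model (a) satisfies (3). Model (b) satisfies A3, and so does Model (a) if $\int u^2\gamma_{qr}(u)du\le CG_{qr}$ for all $q,r$.

*Proof.* See Section S2.4. ∎

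Propositions 3.1, 3.2 and 4.1 together give the table in Section 1.

## 5 Uncertainty in Partial Coherence Networks

**Proposition 5.1.** *Transfer of Wishart Guarantees.* Assume A1–3 and let $F$ be sum-free. Put $\varepsilon=\sqrt p/L$ if $h$ is Lipschitz on $\mathbb R$ and $m\le L^2$, and $\varepsilon=\sqrt{mp}/L$ otherwise. Then
$$d_{TV}\Big(\{\hat{\mathbf S}(\omega)\}_{\omega\in F},\ \bigotimes_{\omega\in F}\mathcal W(m,\mathbf S(\omega))\Big)\le C\varepsilon .$$

*Proof.* See Section S2.5. ∎

Every event determined by the periodograms thus has its Wishart probability, up to $C\varepsilon$. This covers error bounds and support recovery for the Ridge and Lasso estimators, including data-driven tuning. It also covers the level of any test and the coverage of any confidence set computed from the periodograms. Over a class satisfying A1–3 with common constants, the periodogram and Wishart experiments are within Le Cam distance $C\varepsilon$. Minimax lower bounds for bounded losses therefore also transfer to periodogram-based procedures.

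As an illustration, suppose the partial coherence graph at $\omega$ has degree at most a known $s\le m-2$. For $J\subset\{1,\dots,p\}\setminus\{q,r\}$, let $\hat\rho_{qr|J}$ be the sample squared partial coherence given $J$. Report the edge $\{q,r\}$ when
$$\max_{|J|\le s}\,(1-\hat\rho_{qr|J})^{m-|J|-1}\le\alpha\Big/\binom p2 .$$
This is the familiar search for a separating set (see Kalisch and Bühlmann, 2007).

For a non-edge, take $J$ to be the set of neighbours of $q$. Under the Wishart law, $\hat\rho_{qr|J}$ is then $\mathrm{Beta}(1,m-|J|-1)$ (Goodman, 1963), so the corresponding term is uniform on $(0,1)$. By a union bound and Proposition 5.1, all reported edges are true with probability at least $1-\alpha-C\varepsilon$. This allows $p>m$, a fixed number of trials, and no incoherence condition.

## 6 Discussion

For the Hawkes networks of Section 4 and polynomially many independent trials, the periodogram at a fixed frequency is asymptotically Wishart exactly when $p=o(L^2)$. Sufficiency extends to all processes satisfying A1–2.

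Our constants are not explicit, so the results give scaling laws and do not certify a particular data set. The lower bounds concern the whole periodogram, and individual procedures may remain valid beyond them. We have not treated overlapping tapers, growing sets of frequencies, or nonlinear Hawkes processes under the usual Lipschitz stability condition. For sets that are not sum-free and $m\to\infty$, a gap remains between the sufficient condition $p=o(L)$ and the obstruction at $p\asymp L\sqrt m$.

---

# Supplementary Material

## S1 Introduction

This supplement proves the propositions in order. For tensors, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are entrywise norms. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm var}$ for the variation norm of a signed measure. Put $N_q(f)=\int f\,dN_q$ and
$$\|f\|_*=\sum_{t\in\mathbb Z}\sup_{[t,t+1)}|f|.$$
Constants may also depend on the orders of the expansions and moments in use.

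## S2 Proofs

### S2.1 Proof of Proposition 3.1

We require five lemmas. For the first, let $X=\sum_{z\in\mathbf N}v(z)$, where $v$ is a real vector-valued function of a spike, vanishes outside a bounded time interval, and satisfies $\|v(z)\|_1\le\epsilon$. Let $\xi=N_q(f)$, with $f$ bounded and of bounded support.

Fix $K\ge1$, and let $\eta^0=\eta,\eta^1,\dots,\eta^K$ be independent copies of $\eta$. Write $\bar w_A$ for the sum of $w_A$ over the copies. A *local family of order $k$* is a countable indexed collection of pairs $(A,T)$ such that $A$ is a deterministic finite set of cells, $T$ is a random $k$-tensor determined by $\eta^0_A,\dots,\eta^k_A$, and
$$\sum_{(A,T)}\mathbb E\big[\|T\|_1\bar w_A^r\big]\le C_r\|f\|_*\epsilon^k\quad\text{for every }r.\tag{S.1}$$

**Lemma S.1** (Local expansion). *Let $c_k=\operatorname{cum}(\xi,X,\dots,X)$, with $k$ copies of $X$. Under A1, for $k<K$ we have $\|c_k\|_1\le C\|f\|_*\epsilon^k$. For smooth $\phi$ which is bounded together with its derivatives,*
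$$\Big|\mathbb E[\xi\phi(X)]-\sum_{k<K}\frac{\langle c_k,\mathbb E\nabla^k\phi(X)\rangle}{k!}\Big|\le\sum_{(A,T)}\int_0^1\big|\mathbb E\langle T,\nabla^K\phi((1-u)X+uX')\rangle\big|\,du.\tag{S.2}$$
*The sum is over a local family of order $K$ which does not depend on $\phi$. For each member, $X'$ is obtained from $X$ by replacing $\eta$ by one of its copies on a subset of $A$.*

*Proof.* Write $\xi$ as the sum of the contributions of the $\mathbf N_A$. By (1), these form a local family of order zero.

Let $(A,T)$ belong to a family of order $k<K$. Replace $\eta_A$ by $\eta_A^{k+1}$ to obtain $\eta'$ and $X'$. Then $X'$ has the law of $X$ and is independent of $T$. Moreover,
$$\Delta:=X'-X=\sum_{B\cap A\ne\emptyset}\Delta_B,\qquad\|\Delta_B\|_1\le\epsilon\{|\mathbf N_B(\eta)|+|\mathbf N_B(\eta')|\},$$
where $\Delta_B$ is determined by $\eta_B^0$ and $\eta_B^{k+1}$.

We claim that the pairs
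$$(A\cup B_1\cup\dots\cup B_j,\ T\otimes\Delta_{B_1}\otimes\dots\otimes\Delta_{B_j})$$
form a local family of order $k+j$. To see this, condition on all the copies on $A'=A\cup B_1\cup\dots\cup B_{j-1}$, and apply (2) with the set $A'$ to both $\eta$ and $\eta'$. Outside $A'$, the weights of the other copies are independent of $\eta$ and $\eta'$, and their sum over $B_j$ has $r$th moment at most $C|B_j|^r$. Thus the conditional expectation of $\sum_{B_j}\|\Delta_{B_j}\|_1\bar w_{A'\cup B_j}^r$ is at most $C\epsilon\bar w_{A'}^{r'}$ for some $r'$. The claim follows by induction on $j$.

Expand $\nabla^k\phi(X')$ about $X$, pair with $T$, and use independence. This gives
$$\begin{aligned}\mathbb E\langle T,\nabla^k\phi(X)\rangle={}&\langle\mathbb ET,\mathbb E\nabla^k\phi(X)\rangle-\sum_{j=1}^{K-k-1}\frac1{j!}\mathbb E\langle T\otimes\Delta^{\otimes j},\nabla^{k+j}\phi(X)\rangle\\&-\int_0^1\frac{(1-u)^{K-k-1}}{(K-k-1)!}\,\mathbb E\langle T\otimes\Delta^{\otimes(K-k)},\nabla^K\phi(X+u\Delta)\rangle\,du.\end{aligned}$$
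Apply this identity to the family of order zero, and then recursively to the terms in the middle sum. The order increases at each step, so the recursion ends, and (S.1) gives absolute convergence. We obtain (S.2) with some symmetric tensors $c_k$ obeying the stated bound.

Finally take $\phi(x)=e^{i\langle y,x\rangle}$ and let $y\to0$. Then
$$\frac{\mathbb E[\xi e^{i\langle y,X\rangle}]}{\mathbb Ee^{i\langle y,X\rangle}}=\sum_{k<K}\frac{\langle c_k,(iy)^{\otimes k}\rangle}{k!}+O(|y|^K),$$
which identifies the $c_k$ as cumulants. ∎

Let $X$ list the real and imaginary parts of all the $N_q(f_j)/\|f_j\|_\infty$. The lemma then gives
$$\sum_{q_1,\dots,q_k}\big|\operatorname{cum}\{N_{q_0}(f_0),\dots,N_{q_k}(f_k)\}\big|\le C\|f_0\|_*\prod_{j=1}^k\|f_j\|_\infty.\tag{S.3}$$

From now on, $X\in\mathbb R^{2p|F|}$ lists the real and imaginary parts of the coefficients of one trial. It is centred. Denote its law by $P$ and its cumulant tensors by $\kappa_j$. Let $Q=\bigotimes_\omega\mathcal N_C(0,\bar{\mathbf S}(\omega))$, with real covariance matrix $\Sigma$. A *plateau cell* is a cell of a recorded neuron on which $h(t/L)=h_0$.

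**Lemma S.2** (Cumulants). *For $L\ge C$:*

(i) *$\|\kappa_j(i,\cdot)\|_1\le CL^{1-j/2}$ for every coordinate $i$ and $j\ge2$, and $c\mathbb I\preceq\Sigma\preceq C\mathbb I$.*

(ii) *$\|\kappa_2-\Sigma\|_\infty\le C/L$, $\|\kappa_2-\Sigma\|_F\le C\sqrt p/L$ and $\|\kappa_2-\Sigma\|_{\rm op}\le CL^{-1/2}$.*

(iii) *$\|\kappa_j\|_F\le C\delta$ for $j\ge3$.*

*Proof.* The function $f_\omega(t)=L^{-1/2}h(t/L)e^{-i\omega t}$ has $\|f_\omega\|_\infty\le CL^{-1/2}$ and $\|f_\omega\|_*\le CL^{1/2}$. Hence (S.3) gives the upper bounds in (i). For the lower bound, condition on everything except the $\theta_x$ of the free plateau cells. The conditional covariance of $\mathbf d_1(\omega)$ is diagonal, with entries $h_0^2/L$ times the numbers of such cells. Its expectation is at least $c\mathbb I$.

Now take $\omega_1,\dots,\omega_j\in F\cup(-F)$ with sum $\Omega\ne0$. Put $a=\pi/\Omega$ and $\tilde f_\omega(t)=L^{-1/2}h((t+a)/L)e^{-i\omega t}$. By stationarity, replacing every $f_{\omega_l}$ by $\tilde f_{\omega_l}$ multiplies the joint cumulant by $e^{i\Omega a}=-1$. Twice the cumulant is therefore a telescoping sum of $j$ terms, the $l$th of which contains $f_{\omega_l}-\tilde f_{\omega_l}$.

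Bounded variation gives $\|f_\omega-\tilde f_\omega\|_*\le CL^{-1/2}$. By (S.3), the absolute sum of the $l$th term over all neuron indices except the $l$th is at most $CL^{-j/2}$. Its Frobenius norm is thus at most $C\sqrt pL^{-j/2}$. When $j=2$, the sums over the other index are at most $C$, so the Schur test bounds the operator norm by $CL^{-1/2}$.

The matrix $\kappa_2-\Sigma$ is made up of the second cumulants with $\Omega\ne0$, which proves (ii). If $F$ is sum-free, all third cumulants have $\Omega\ne0$. The remaining cases of (iii) follow from (i). ∎

We may assume that $\delta$ is below a small constant, since otherwise the proposition is trivial. In particular, $L$ is large and $p\le L^2$.

Let $n=\lfloor c_1L\rfloor$ for a small constant $c_1$. Let $V$ be the vector whose $q$th block is $h_0L^{-1/2}\sum_{j\le n}(e^{-i\omega\theta_{qj}})_{\omega\in F}$, with independent uniform $\theta_{qj}$. This is the contribution to $X$ of $n$ free plateau cells per neuron.

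**Lemma S.3** (Smoothing). (i) *If $|A|\le c_1L$, there is an event $\mathcal G_A$, determined by the $\zeta_y$ outside $A$, with $\mathbb P(\mathcal G_A^c)\le pe^{-cL}$. On this event, every recorded neuron has $n$ free plateau cells $x$ with $D_x\cap A=\emptyset$.*

(ii) *For every $M$, $d_{TV}(V,V'+Z_0)\le CL^{-M}$. Here $Z_0\sim\mathcal N(0,s_0^2\mathbb I)$ with $c\le s_0\le C$, and $V'$ is an independent vector whose coordinates have bounded moments of each order.*

*Proof.* For each neuron, choose greedily $cL$ plateau cells with disjoint sets $D_x$. At most $|A|$ of these sets meet $A$. The remaining cells are free independently, so Hoeffding's inequality gives (i).

The vector $(e^{-i\omega\theta})_{\omega\in F}$ is bounded and centred, with real covariance $\mathbb I/2$. A sum of $2|F|$ independent copies is absolutely continuous, since the relevant Jacobian is analytic and not identically zero. For such summands, Edgeworth expansions of every order hold in variation norm (Bhattacharya and Rao, 1976, Theorem 19.5). Thus, for any $M'$, the normalised sum of $n$ copies is within $O(n^{-M'})$ of
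$$\{1+\Pi_n(\nabla)\}\varphi_{1/2}=\varphi_{1/4}*\big[\{1+\Pi_n(\nabla)\}\varphi_{1/4}\big].$$
Here $\varphi_t$ is the $\mathcal N(0,t\mathbb I)$ density, and $\Pi_n$ is a polynomial of bounded degree with coefficients $O(n^{-1/2})$.

The bracket integrates to one and is negative only where $|x|\ge n^c$. Replacing it by its normalised positive part costs less than any power of $1/n$. Rescale, and take the product over the $p\le L^2$ neurons. ∎

**Lemma S.4** (One trial). *Fix $K\ge100$. If $\delta$ is small enough, there is a real $g\in L^2(Q)$, orthogonal to $1$ and to every $d_q(\omega)\overline{d_r(\omega)}$, such that*
$$\|g\|_{L^2(Q)}\le C\delta,\qquad\|P-(1+g)Q\|_{\rm var}\le CL^{4-K/20}.$$

*Proof. Step 1: the remainder.* Apply Lemma S.1 with $\xi=X_i$, so that $\|f\|_*\epsilon^K\le CL^{(1-K)/2}$. Consider a member $(A,T)$ with $|A|\le c_1L$. On $\mathcal G_A$, select the first $n$ eligible cells of each neuron, and condition on everything except their $\theta_x$. These cells are free for both $X$ and $X'$. Hence $T$ is fixed, and $(1-u)X+uX'$ is a constant plus a copy of $V$.

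By Lemma S.3(ii) and Gaussian integration by parts, each entry of $\nabla^K\phi$ then has conditional mean at most $C\|\phi\|_\infty+CL^{-M}\|\nabla^K\phi\|_\infty$ in absolute value. The event $\mathcal G_A^c$ is independent of $T$. By (S.1), the members with $|A|>c_1L$ have $\sum\mathbb E\|T\|_1\le CL^{-M}$. So, for every $M$, the right side of (S.2) is at most
$$CL^{(1-K)/2}\|\phi\|_\infty+CL^{-M}\|\nabla^K\phi\|_\infty.\tag{S.4}$$

*Step 2: the score.* Put $\sigma=L^{-K}$ and $M=2K^2$. On $\mathcal G_\emptyset$, form $Y$ from $X$ by removing the selected copy of $V$ and adding an independent $V'$. Elsewhere set $Y=0$. Then $d_{TV}(X,Y+Z_0)\le CL^{-M}$, and the coordinates of $Y$ have bounded moments.

Let $Z=Z_0+\sigma Z_1$, with $Z_1$ an independent standard Gaussian vector, and let $\tilde X=Y+Z$. Then $d_{TV}(X,\tilde X)\le CL^{-M}+C\sqrt p\,\sigma^2\le CL^{-K}$.

Let $\mathcal H_k=(-1)^k\nabla^k\varphi/\varphi$ be the Hermite tensors of the density $\varphi$ of $Z$. Given a measurable $\phi_0$ with $|\phi_0|\le1$, put $\phi(x)=\mathbb E\phi_0(x+\sigma Z_1)$. Then $\|\nabla^k\phi\|_\infty\le C\sigma^{-k}$, and entrywise for $k<K$,
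$$\mathbb E\nabla^k\phi(X)=\mathbb E[\phi_0(\tilde X)\mathcal H_k(Z)]+O(L^{-K}),\qquad\mathbb E[X_i\phi(X)]=\mathbb E[\tilde X_i\phi_0(\tilde X)]+O(L^{-K}).$$
Define
$$e_i=\tilde X_i-\sum_{k=1}^{K-1}\frac1{k!}\,\mathbb E\big[\langle\kappa_{k+1}(i,\cdot),\mathcal H_k(Z)\rangle\mid\tilde X\big].$$
Taking the supremum over $\phi_0$ in (S.4) gives $\mathbb E|e_i|\le CL^{(1-K)/2}$. The moments of $e_i$ are bounded, and $\mathbb Ee_i^4\le(\mathbb E|e_i|\,\mathbb E|e_i|^7)^{1/2}$. Hence
$$\mathbb E|e|^4\le Cp^2L^{(1-K)/4}\le CL^{-K/5}.$$

Let $\ell$ be the density of $\tilde X$ with respect to $Q$. It is smooth and positive. The Lebesgue density of $\tilde X$ has logarithmic gradient $-\mathbb E[\mathcal H_1(Z)\mid\tilde X]$, so
$$\Sigma\,\nabla\log\ell(\tilde X)=\mathbb E[R(Z)\mid\tilde X]+e,\tag{S.5}$$
where
$$R_i=\{(\kappa_2-\Sigma)\mathcal H_1\}_i+\sum_{k=2}^{K-1}\frac{\langle\kappa_{k+1}(i,\cdot),\mathcal H_k\rangle}{k!}.$$

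*Step 3: size of the score.* Hermite orthogonality, Gaussian hypercontractivity and Lemma S.2 give $\mathbb E|R(Z)|^4\le C\delta^4$.

The Jacobian of the linear part of $R$ has operator norm at most $CL^{-1/2}$. The Jacobian of the rest is symmetric, and by Lemma S.2(i) each of its absolute row sums has $L^r$ norm at most $C_rL^{-1/2}$. There are at most $CL^2$ rows. The Gaussian $L^r$ Poincaré inequality (Pisier, 1986) therefore gives, for $r\ge8$,
$$\big\||R(Z)|-\mathbb E|R(Z)|\big\|_{L^r}\le C_r\big\|\,\|\nabla R(Z)\|_{\rm op}\big\|_{L^r}\le C_rL^{2/r-1/2}\le C_rL^{-1/4}.$$

Put $s=|\Sigma^{1/2}\nabla\log\ell|$. By (S.5), $s^2\le C\,\mathbb E[|R|^2\mid\tilde X]+C|e|^2$. Since $\mathbb E|R|\le C\delta$ is small, Jensen's inequality and the last display with large $r$ give
$$\int s^4\ell\,dQ\le C\delta^4,\qquad\int(s^2-\tfrac1{16})_+\,\ell\,dQ\le CL^{-K/10}.\tag{S.6}$$

*Step 4: from the score to the density.* Let $\beta^3=L^{K/10}$ and $\psi=\min\{\ell^2,(\beta^3\ell)^{1/2}\}$. Then $\psi^2\le\beta^3\ell$ and $|\Sigma^{1/2}\nabla\psi|\le2\psi s$. The Poincaré inequality for $Q$ and (S.6) give
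$$\operatorname{Var}_Q\psi\le4\,\mathbb E_Q[\psi^2s^2]\le\tfrac14\mathbb E_Q\psi^2+C.$$
Since $Q(\ell>4)\le1/4$, we also have $\mathbb E_Q\psi\le16+\frac12(\mathbb E_Q\psi^2)^{1/2}$. Together these imply $\mathbb E_Q\psi^2\le C$.

Set $\ell_0=\min(\ell,\beta)$. Then $\mathbb E_Q(\ell-\ell_0)\le\beta^{-3}\mathbb E_Q\psi^2$, so $\|P-\ell_0Q\|_{\rm var}\le CL^{-K/10}$. The Poincaré and Cauchy–Schwarz inequalities give
$$\operatorname{Var}_Q\ell_0\le\mathbb E_Q[\ell^2s^21_{\ell\le\beta}]\le(\mathbb E_Q[\ell^31_{\ell\le\beta}])^{1/2}(\mathbb E_Q[s^4\ell])^{1/2}\le C\delta^2.$$
Thus $\|\ell_0-1\|_{L^2(Q)}\le C\delta$.

*Step 5: orthogonality.* After whitening, the span of $1$ and the $d_q(\omega)\overline{d_r(\omega)}$ has an orthonormal basis of at most $Cp^2$ functions $\chi$, each bounded by $C(1+|x|^2)$. The laws $P$ and $Q$ agree on this span. By Cauchy–Schwarz,
$$|\mathbb E_Q[(\ell_0-1)\chi]|=\Big|\int\chi\,d(\ell_0Q-P)\Big|\le CL^{-K/20}\Big\{\int|\chi|^2d(\ell_0Q+P)\Big\}^{1/2}\le CpL^{-K/20}.$$
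The projection of $\ell_0-1$ onto the span therefore has norm at most $Cp^2L^{-K/20}\le CL^{4-K/20}$. Subtracting it from $\ell_0-1$ gives $g$. ∎

**Lemma S.5** (Averaging over trials). *Let $Z_1,\dots,Z_m$ be independent with law $Q$, and let $W$ be their collection of periodograms. Suppose $g$ has the orthogonality properties in Lemma S.4, and that $\|g\|=\|g\|_{L^2(Q)}$ is below a small absolute constant. Then, for all $m$ and $p$,*
$$\Big\|\,\mathbb E\Big[\prod_{k=1}^m\{1+g(Z_k)\}\ \Big|\ W\Big]-1\Big\|_{L^2}\le C\|g\|.$$

*Proof.* Whiten, so that the data at each frequency form a standard complex Gaussian $p\times m$ matrix. Conditioning on $W$ is the same as averaging over right multiplication of these matrices by independent Haar unitary matrices $U_\omega$. Call this orthogonal projection $\mathcal P$.

Averaging first over diagonal unitary matrices, we may assume that $g$ is invariant under a separate phase rotation at each frequency. Its Wiener chaos components of odd order then vanish. Its component of order two is a combination of the centred $d_q(\omega)\overline{d_r(\omega)}$, so it vanishes too, as does the constant. Hence $G_j=\prod_{k\le j}g(Z_k)$ has components only of order at least $4j$.

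Given $U$, the first $j$ columns of the original and rotated data are standard Gaussian. Their cross-correlation has norm $\varrho=\max_\omega\|U_\omega^{[j]}\|_{\rm op}\le1$, where $U^{[j]}$ is the leading $j\times j$ block. Conditional expectation between two such vectors preserves chaos order, and has norm at most $\varrho^k$ on order $k$ (Janson, 1997, Chapter 4). Thus
$$\|\mathcal PG_j\|_{L^2}^2=\mathbb E[G_j(Z)G_j(ZU)]\le\|g\|^{2j}\,\mathbb E\varrho^{4j}.$$

The unit sphere of $\mathbb C^j$ has a $1/4$-net of size at most $9^{2j}$, and $\|U^{[j]}\|_{\rm op}\le2\max|x^HU^{[j]}y|$ over pairs from the net. Each $x^HU^{[j]}y$ has the law of $U_{11}$, and
$$\mathbb E|U_{11}|^{4j}=\frac{(2j)!}{m(m+1)\cdots(m+2j-1)}\le(2j/m)^{2j}.$$
Therefore $\mathbb E\varrho^{4j}\le|F|\,18^{4j}(2j/m)^{2j}$. Expand the product and use $\binom mj\le(em/j)^j$. The norm in the lemma is at most
$$\sum_{j=1}^m\binom mj\|\mathcal PG_j\|_{L^2}\le|F|^{1/2}\sum_{j\ge1}(648e\|g\|)^j\le C\|g\|.\qquad∎$$

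We can now prove Proposition 3.1. If $P',Q'$ are probability measures and $\|P'-(1+G)Q'\|_{\rm var}\le t$, then
$$d_H(P',Q')\le\sqrt t+\|G\|_{L^2(Q')}.\tag{S.7}$$
This follows by comparing both measures with $(1+G)_+Q'$.

Choose $K$ so large that $mL^{4-K/20}\le L^{-2}$. In part (a) we may assume $m\delta^2\le1$, so $m\le L^2$. Lemma S.4 gives
$$\|P^{\otimes m}-\{(1+g)Q\}^{\otimes m}\|_{\rm var}\le CL^{-2}.$$
Part (a) follows from (S.7), since $\prod_k\{1+g(Z_k)\}-1$ has squared norm $(1+\|g\|^2)^m-1\le Cm\delta^2$. For part (b), map both measures to the periodograms and apply Lemma S.5 and (S.7). ∎

### S2.2 Proof of Proposition 3.2

**Lemma S.6.** *Let $T$ be a real statistic with $\operatorname{Var}_PT\le v^2$ and $|\mathbb E_PT-\mathbb E_QT|=\Delta>0$. Suppose that under $Q$ it is a polynomial of degree at most six in Gaussian variables. Then*
$$d_H(P,Q)\ge c\min(1,\Delta/v),\qquad d_{TV}(P,Q)\ge1-C(v/\Delta)^{1/12}.$$

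*Proof.* Centre $T$ under $P$, and let $u=\|T\|_{L^2(Q)}\ge\Delta$. The inequality of Carbery and Wright (2001) states that $Q(|T|\le\epsilon u)\le C\epsilon^{1/6}$. The event $\{|T|\le\sqrt{uv}\}$ thus has $Q$-probability at most $C(v/u)^{1/12}$, and $P$-probability at least $1-v/u$. This proves the second bound, and also the first when $u/v$ exceeds a large constant. Otherwise use $\Delta\le(u+v)\,d_H(P,Q)$, which follows from Cauchy–Schwarz. ∎

Put $Y_q=\sqrt m(\hat S_{qq}/\bar S_{qq}-1)$. For the point process, $\mathbb EY_q=0$ and $\mathbb EY_q^2=1+a_q$, where
$$a_q=\{\operatorname{cum}(d_q,\bar d_q,d_q,\bar d_q)+|\mathbb Ed_q^2|^2\}/\bar S_{qq}^2.$$
Lemma S.2(ii) gives $|\mathbb Ed_q^2|\le C/L$. By (3), for large $L$ we have $|a_q|\ge\epsilon:=c/L$.

Under $\mathcal W(m,\boldsymbol\Sigma)$, write $b_q=\mathbb EY_q$. Then $\mathbb EY_q^2=b_q^2+(1+b_q/\sqrt m)^2$. If $|b_q|\le\epsilon/8$, this is within $\epsilon/2$ of one, and we set $T_q=\operatorname{sign}(a_q)Y_q^2$. Otherwise we set $T_q=-\operatorname{sign}(b_q)Y_q$. The means of $T=\sum_qT_q$ under the two laws differ by at least $p\epsilon/8$.

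It remains to bound the variance for the point process. A joint cumulant of order $j\ge2$ of $Y_q$ and $Y_r$ is $m^{1-j/2}$ times its value for one trial. Apply the formula for cumulants of products twice. For $q\ne r$, it expresses $\operatorname{Cov}(T_q,T_r)$ as a bounded number of products of cumulants of Fourier coefficients, with bounded coefficients. Each product has a factor involving both $q$ and $r$. By Lemma S.2(i), all the factors are bounded, and this factor has bounded absolute sum over $r$. Hence $\operatorname{Var}T\le Cp$, and Lemma S.6 gives the bounds for $\hat{\mathbf S}$.

For the coefficients, regard the $m$ trials as one trial of a process with $mp$ neurons. This process satisfies A1–2 and (3) with the same constants. Its periodogram is a function of the coefficients, and is Wishart when they are centred circular Gaussian. The first part applies. ∎

### S2.3 Proof of Proposition 3.3

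Let $\omega_1+\omega_2=\omega_3$ in $F$, and scale the coefficients to have unit variance. Define independent, identically distributed vectors $\xi_q\in\mathbb C^{m^3}$ by
$$\xi_q(j,k,l)=d_{j,q}(\omega_1)\,d_{k,q}(\omega_2)\,\overline{d_{l,q}(\omega_3)}.$$
The statistic
$$T=m^3\sum_{q\ne r}\hat S_{qr}(\omega_1)\hat S_{qr}(\omega_2)\overline{\hat S_{qr}(\omega_3)}=\sum_{q\ne r}\langle\xi_q,\xi_r\rangle$$
is real.

Each of the three factors of $\xi_q$ has mean zero, as does the product of any two. Thus $\mathbb E\xi_q(j,k,l)$ equals $L^{-1/2}$ if $j=k=l$, and vanishes otherwise. It follows that $\mathbb ET=p(p-1)m/L$. Under the independent Wishart laws, the mean is zero.

For the same reason, $\xi_q(j,k,l)$ and $\xi_q(j',k',l')$ are uncorrelated unless $\{j',k',l'\}\subseteq\{j,k,l\}$. The covariance matrix $\Gamma$ of $\xi_q$ therefore has at most 27 non-zero entries per row, all bounded, so $\|\Gamma\|_{\rm op}\le C$. Splitting $\xi_q$ into its mean and its centred part gives
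$$\operatorname{Var}T\le Cp^3|\mathbb E\xi_1|^2+Cp^2\operatorname{Tr}\Gamma^2\le C(p^3m/L+p^2m^3).$$
With $y=p/(L\sqrt m)$, Lemma S.6 applies with $\Delta/v\ge c\min(y,\sqrt y)$. ∎

### S2.4 Proof of Proposition 4.1

We use the multivariate Mecke formula (Last and Penrose, 2017). It evaluates an expected sum over distinct Poisson points by inserting those points into an independent Poisson configuration and integrating against their intensities.

**Model (a).** Use the cluster representation of Hawkes and Oakes (1974). Let $\eta_x$ consist of the clusters whose immigrants lie in $x$. Let $\mathbf N_{\{x\}}$ be their recorded spikes, and let $w_x$ be one plus their total size. All other $\mathbf N_A$ are empty, so (2) is immediate.

Let $Z_r$ be the size of a cluster started by neuron $r$. Then $Z_r-1$ is compound Poisson, with $k$th cumulant $\sum_qG_{qr}\mathbb EZ_q^k$. If the lower moments are bounded, this gives
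$$\mathbb EZ_r^k\le C+\sum_qG_{qr}\mathbb EZ_q^k.$$
Apply this recursion to clusters truncated at successive generations, and use the column sum bound. Induction on $k$ shows that all moments of $Z_r$, and hence of $w_x$, are uniformly bounded.

Insert an ancestral line of $n$ generations ending in a spike of neuron $q$. Such lines end in a given unit interval with total intensity $(\mathbf G^n\boldsymbol\nu)_q\le\bar\nu B\rho^n$. Each of the $n+1$ members starts an independent cluster. The left side of (1) is thus at most $C\sum_n\rho^n(n+1)^k$. The same bound controls the cumulants of the compound Poisson variable $N_q([0,1))$. This proves A1.

Childless immigrants of neuron $q$ form a Poisson process of rate at least $\underline\nu e^{-B}$. Call $x$ free if it contains one. Generate their positions in the cell from a sequence of independent uniform variables, and let $\theta_x$ be the first. Then A2 holds with $D_x=\{x\}$.

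The coefficient $d_q$ is compound Poisson. Its cumulant in (3) is the integral of $|v|^4$ over cluster contributions $v$. Childless immigrants alone contribute at least $\underline\nu e^{-B}L^{-1}\int h^4$, which proves (3).

Finally, the covariance measure is $\Psi*\operatorname{diag}(\boldsymbol\Lambda)\check\Psi'$, where $\Psi=\sum_{n\ge0}\boldsymbol\gamma^{*n}$ and $\check\Psi'$ is its reflected transpose. Under the extra moment condition, $\int(1+u^2)\boldsymbol\gamma^{*n}(du)\le C(1+n^2)\mathbf G^n$ entrywise. Uniform stability then gives A3.

**Model (b).** We use the clan of ancestors construction (Ferrari et al., 2002; Galves and Löcherbach, 2013). Neuron $q$ has *spontaneous* spikes at Poisson rate $\nu_q$, and *candidates* at Poisson rate $a$ with independent uniform marks. A candidate $(q,t)$ has window $I_q\times[t-\tau,t)$. It becomes a spike if its mark is below the value of $\Phi_q$ on that window.

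The clan of a candidate consists of itself, the candidates in its window, the candidates in their windows, and so on. Its size is dominated by the total progeny of a Poisson branching process with mean $\rho=ad_0\tau<1$. Clans are therefore finite, with exponential tails, and the construction defines the stationary process.

Let $\eta_x$ be the marked points in $x$, and let $w_x$ be one plus their number. For a candidate $z$, let $A(z)$ be the set of cells that contain $z$ or meet a window of its clan. Assign spontaneous spikes in $x$ to $\mathbf N_{\{x\}}$, and an accepted candidate $z$ to $\mathbf N_{A(z)}$. Exploring the clan shows that $\mathbf N_A$ is determined by $\eta_A$.

Insert a candidate $z$ into the Poisson configuration. If its clan has size $j$, then $A(z)$ has at most $Cj$ cells, all within a deterministic set of $C^j$ cells. The maximum of $C^j$ Poisson weights has $L^r$ norm at most $C_rj$. By Cauchy–Schwarz and the exponential tail, $w_{A(z)}$ has bounded moments. The Mecke formula now gives (1). The other moment bounds follow from domination by Poisson processes.

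To prove (2), condition on $\eta_A$. Spontaneous spikes contribute at most $w_A^{k+1}$. If $A(z)$ meets $A$, there is a chain of candidates $z=z_n,\dots,z_0$ with the following properties:

- each $z_{j-1}$ lies in the window of $z_j$;
- $z_0$ lies in $A$, or its window meets $A$;
- $z_1,\dots,z_n$ lie outside $A$.

The expected number of choices of $z_0$ is at most $Cw_A$. By the out-degree bound, each further point ranges over a set of intensity at most $\rho$.

After inserting the chain, at most $w_A+n+1$ points are fixed, and the rest are dominated by an unconditioned Poisson configuration. The clan of $z$ is contained in the union of the clans that the fixed candidates would have if inserted separately into that configuration. By Minkowski's inequality, the $k$th moment of $w_{A(z)}$ is at most $C(w_A+n+1)^k$. The candidates therefore contribute at most
$$Cw_A\sum_{n\ge0}\rho^n(w_A+n+1)^k\le Cw_A^{k+1}.$$
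This proves (2).

Call $x$ free if it contains a spontaneous spike and meets no candidate's window. Define $\theta_x$ as in Model (a), using the spontaneous spikes. Bounded degree and finite memory give A2.

For A3, let $\mathbf N^A$ be the process with $\eta_A$ resampled. The covariance measure of $\mathbf N$ is $\sum_A\mathbb E[\mathbf N_A\otimes(\mathbf N-\mathbf N^A)]$. Only spikes assigned to sets $B$ meeting $A$ contribute to the difference, and they lie within time $C(|A|+|B|)$ of the spikes of $\mathbf N_A$. Applying (2) and then (1) bounds every moment of the lag, summed over the second neuron. ∎

### S2.5 Proof of Proposition 5.1

We may assume that $\varepsilon$ is small, so $m\le L^2$ and $L$ is large. Computing the covariance of the tapered transform gives
$$\mathbf S(\omega)-\bar{\mathbf S}(\omega)=\frac12\int\Big[\int\{h(z+u/L)-h(z)\}^2dz\Big]e^{-i\omega u}\boldsymbol\mu(u)\,du.$$
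The bracket is at most $C|u/L|^j$, where $j=1$ in general and $j=2$ for Lipschitz $h$. By A3, the Hermitian matrix $\mathbf S-\bar{\mathbf S}$ has operator norm at most $CL^{-j}$.

Both matrices are then bounded below by $c\mathbb I$. The Kullback–Leibler divergence between the corresponding Gaussian samples is at most $Cm\sum_\omega\|\mathbf S-\bar{\mathbf S}\|_F^2\le CmpL^{-2j}$. By Pinsker's inequality, their periodograms are within $C\sqrt{mp}\,L^{-j}$ in total variation. This is at most $C\varepsilon$, on taking $j=2$ in the first case of the proposition and $j=1$ in the second. Proposition 3.1(b) with $b=2$ completes the proof. ∎
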